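\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bV}{\bm{V}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Mi}{{\mathcal{M}^{-1}}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{GMRES bounds and coarse pressure spaces at a fixed grad-div parameter for equal-order discretizations of the Oseen problem in two and three dimensions}
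\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the block triangular preconditioner of He and Olshanskii, with exact block solves, for grad-div stabilized equal-order discretizations of the Oseen problem with small viscosity $\nu$. If the grad-div parameter is of order one, their field-of-values estimate guarantees a relative residual $\varepsilon$ after $O(\nu^{-1}\log\varepsilon^{-1})$ GMRES iterations. We count the directions in which this estimate degenerates. For a smooth wind that vanishes on the boundary and a mesh size $h\lesssim\nu^{1/2}$, the iteration bound improves to $O(\nu^{-(d-1)/4}\log^2\nu^{-1}+\log\varepsilon^{-1})$ in dimensions $d=2,3$. Under the same assumptions, a spectral coarse pressure space of dimension $O(\nu^{-(d-1)/4}\log^2\nu^{-1})$ gives a convergence factor independent of both $\nu$ and $h$. For consistent stabilizations, no smaller power of $\nu^{-1}$ in this dimension allows a field-of-values bound that is uniform over the unit ball of such winds in $W^{5-d,\infty}$. Rougher winds are covered with larger exponents. For Lipschitz winds that vanish on the boundary, and under a Fortin-type condition, an explicit coarse space on a mesh of size $\nu^{1/4}$ is sufficient.
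\end{abstract}

\section{Introduction}

Each Picard step for the steady incompressible Navier--Stokes equations requires the solution of a discrete Oseen problem. This is a nonsymmetric saddle point system, and the standard approach is to apply GMRES with a block preconditioner \cite{ESWbook}. Several such preconditioners converge at a rate independent of the mesh size $h$. Independence of the viscosity $\nu$ is much harder to achieve and to prove.

The augmented Lagrangian (AL) method \cite{BO06} is particularly insensitive to $\nu$ in computations, also in three dimensions \cite{FMW} and when the augmentation is realized as grad-div stabilization \cite{HR}. An algebraic version for equal-order elements appears in \cite{BOW}. He and Olshanskii \cite{HO} proposed a grad-div version $\hP$ for these elements. Their main result, \cite[Theorem~4.3]{HO}, gives field-of-values bounds and the GMRES estimate
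\begin{equation}\label{eq:HO}
\|r_k\|_\Mi\le\bigl(1-\tilde c\,\nu(\nu+\gamma)\bigr)^{k/2}\|r_0\|_\Mi ,
\end{equation}
where $\gamma\lesssim\nu^{-1}$ is the grad-div parameter and $\|\cdot\|_\Mi$ is a dual energy norm. The factor in \eqref{eq:HO} is independent of $\nu$ only for $\gamma\simeq\nu^{-1}$. However, $\gamma$ affects the discrete solution and is kept moderate in practice; the experiments in \cite{HO} use $\gamma=0.1$. For fixed $\gamma$, the estimate allows $\nu^{-1}\log\varepsilon^{-1}$ iterations for a relative residual $\varepsilon$, which is far more than those experiments need.

Field-of-values analyses for the Oseen problem go back to \cite{KS,LW}, and to \cite{BO11} for the AL method. Among more recent papers, \cite{CG} allows the field of values to contain the origin but needs a relatively large viscosity, and \cite{BFHM} analyzes continuous-level augmentation for symmetric problems. We know of no published improvement of \eqref{eq:HO}. For a different Oseen preconditioner, Elman, Silvester and Wathen \cite{ESW02} observed that convergence is delayed by outlying eigenvalues whose number grows slowly as $\nu$ decreases. General GMRES bounds that can exploit such a structure are due to Moret \cite{Moret} and Blechta \cite{Blechta}. Related bounds in terms of Laplace eigenvalues are given in \cite{FKLR}, and spectral deflation for weighted GMRES is analyzed in \cite{SS}. To use these ideas for $\hP$, one has to know how many bad directions there are.

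The present paper bounds their number. Two mechanisms keep it small. First, for a nearly solenoidal velocity $\bv$ and a wind $\ba$, the pressure is driven by the zero-order term $\bv\cdot\nabla\ba$ rather than by $\ba\cdot\nabla\bv$. Second, the momentum equation controls the variation of $\bv$ along streamlines, so only $d-1$ directions have to be resolved. We make no assumption on the stagnation points or the streamline topology of $\ba$.

For $\gamma\simeq1$, $h\lesssim\nu^{1/2}$ and exact block solves, the contributions are the following. (i)~GMRES with the unmodified preconditioner $\hP$ needs $O(\nu^{-\beta}+\log\varepsilon^{-1})$ iterations, with $\beta$ from Table~\ref{tab} (Theorem~\ref{thm:main}). (ii)~A spectral coarse pressure space of dimension $O(\nu^{-\beta})$ makes the field-of-values bounds and the convergence factor independent of $\nu$ and $h$. For Lipschitz winds vanishing on the boundary, and under the Fortin-type condition \eqref{eq:fortin}, the same is achieved by an explicit space of dimension $O(\nu^{-d/4})$ (Theorem~\ref{thm:two}). (iii)~For consistent stabilizations, the exponents in the last three rows of the table are optimal for the coarse space dimension, uniformly over the unit ball of the respective class (Theorem~\ref{thm:sharp}). We do not prove lower bounds on GMRES iteration counts. The theorems are stated for all $\nu$, $\gamma$ and $h$, and they contain \eqref{eq:HO} as a special case.

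\begin{table}[ht]
\centering
\caption{The exponent $\beta$. A star indicates an additional factor $\log^2\nu^{-1}$. The estimate \eqref{eq:HO} has exponent $1$, multiplied by $\log\varepsilon^{-1}$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
wind & $d=2$ & $d=3$\\
\midrule
$W^{1,\infty}$, any boundary values & $1/2$ & $1$\\
$W^{1,\infty}$, zero on $\partial\Omega$ & $1/2$ & $3/4$\\
$W^{2,\infty}$, zero on $\partial\Omega$ & $1/3$ & $1/2^{\,*}$\\
$W^{3,\infty}$, zero on $\partial\Omega$ & $1/4^{\,*}$ & \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:fe} describes the discretization and proves auxiliary estimates. Section~\ref{sec:alg} counts the small eigenvalues of the symmetric part of the preconditioned Schur complement and constructs coarse spaces. The convergence theorems are proved in section~\ref{sec:conv}. Section~\ref{sec:ex} gives the examples that show sharpness, and section~\ref{sec:con} concludes.

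\section{Finite element formulation}\label{sec:fe}

In a bounded Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, consider
\[
-\nu\Delta\bu+\ba\cdot\nabla\bu+\nabla p=\bm f,\quad \Div\bu=0\quad\text{in }\Omega,\qquad \bu=\bm0\quad\text{on }\partial\Omega,
\]
where $\nu>0$, $\Div\ba=0$ and $\|\ba\|_{L^\infty(\Omega)}\le1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$, and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$ on $H^1_0(\Omega)^d$. Functions in $H^1_0$ are extended by zero. Recall that $\|\Div\bv\|\le\|\nabla\bv\|$ on $H_0^1(\Omega)^d$.

Let $\bV_h\subset H^1_0(\Omega)^d$ be the Lagrange finite element space of a fixed degree on a shape-regular quasi-uniform mesh of size $h$, and let $Q_h\subset L^2_0(\Omega)$ be a pressure space of the same degree. As in \cite{HO}, the pressure stabilization $s(\cdot,\cdot)$ is any symmetric positive semidefinite form with
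\begin{equation}\label{eq:infsup}
\sup_{0\ne\bv_h\in\bV_h}\frac{(q_h,\Div\bv_h)}{\|\nabla\bv_h\|}+s(q_h,q_h)^{1/2}\ge\delta_0\|q_h\|\qquad\forall q_h\in Q_h,
\end{equation}
where $\delta_0>0$ is independent of $h$. For $\gamma\ge0$, put
\begin{equation}\label{eq:par}
\tau=\nu+\gamma,\qquad \kappa=\frac1{\nu\tau},\qquad \sigma=1+\tau^{-2}+\kappa h^2 .
\end{equation}
The discrete solution $(\bu_h,p_h)\in\bV_h\times Q_h$ satisfies
\begin{align*}
\nu(\nabla\bu_h,\nabla\bv_h)+(\ba\cdot\nabla\bu_h,\bv_h)+\gamma(\Div\bu_h,\Div\bv_h)-(p_h,\Div\bv_h)&=\langle\bm f,\bv_h\rangle,\\
-(q_h,\Div\bu_h)-\tau^{-1}s(p_h,q_h)&=0
\end{align*}
for all $(\bv_h,q_h)\in\bV_h\times Q_h$.

Let $\alpha_*=5-d$, so that $d/(2\alpha_*+2)=(d-1)/4$. For integers $\alpha$ define
\[
\Lambda_\alpha(x)=x^{d/(2\alpha+2)}\quad(0\le\alpha<\alpha_*),\qquad
\Lambda_{\alpha_*}(x)=x^{(d-1)/4}\log^2(2+x).
\]
We consider three classes of winds, each with its own growth function $\Lambda$:
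\begin{itemize}
\item[(A)] there is no further assumption, and $\Lambda=\Lambda_0$;
\item[(B)] $\ba\in W^{1,\infty}(\Omega)^d$, and $\Lambda(x)=x^{(d-1)/2}$;
\item[(C)] $\ba\in W^{\alpha,\infty}(\Omega)^d$ with $1\le\alpha\le\alpha_*$ and $\ba=\bm0$ on $\partial\Omega$, and $\Lambda=\Lambda_\alpha$.
\end{itemize}
Generic constants, including those hidden in $\lesssim$, $\gtrsim$ and $\simeq$, depend only on $\Omega$, the mesh regularity, the element degree, $\delta_0$, and an upper bound for the Sobolev norm of $\ba$ in the class at hand. We always have $\sigma\lesssim1+\kappa$, and $\sigma\simeq1$ if $\gamma\gtrsim1$ and $h^2\lesssim\nu\tau$. The condition $h^2\lesssim\nu\tau$ holds in particular if the cell Reynolds number $h/\nu$ is bounded.

\subsection{Auxiliary estimates}

For $\bv\in H^1_0(\Omega)^d$ and $q\in L^2(\Omega)$ let
\[
R=R(\bv,q)=\ba\cdot\nabla\bv+\nabla q\in H^{-1}(\Omega)^d .
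\]
By a \emph{condition} we mean one homogeneous scalar linear equation imposed on $(\bv,q)$. Our aim is to bound $\|q\|$ with a small multiple of $\|\nabla\bv\|$, using as few conditions as possible.

We use two standard facts on a shape-regular simplex $K$ of diameter $H_K$. The Poincar\'e constant for mean-free functions is at most $H_K/\pi$ \cite{PW,Beb}. Every mean-free $g\in L^2(K)$ equals $\Div\bw_K$ for a Bogovskii field $\bw_K\in H^1_0(K)^d$ with
\begin{equation}\label{eq:bog}
\|\nabla\bw_K\|_K+H_K^{-1}\|\bw_K\|_K\lesssim\|g\|_K ;
\end{equation}
see \cite[section~III.3]{Galdi}. Suppose that $\omega\subset\overline\Omega$ is a union of nonoverlapping such simplices of diameter at most $\delta$, and that $q$ has zero mean on each of them. Testing $R$ with the sum of the Bogovskii fields of $q$ gives
\begin{equation}\label{eq:cells}
\|q\|_\omega\lesssim\|R\|_{-1}+\delta\|\ba\|_{L^\infty(\omega)}\|\nabla\bv\| .
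\end{equation}
Further, if $\ba$ is Lipschitz and $\phi\in H^2_0(\Omega)$, then integration by parts and $\Div\ba=0$ yield
\begin{equation}\label{eq:comm}
(\ba\cdot\nabla\bv,\nabla\phi)=(\bv\cdot\nabla\ba,\nabla\phi)+(\Div\bv,\ba\cdot\nabla\phi),\qquad
(\bv\cdot\nabla\ba,\nabla\phi)=-\sum_{i,j}(\partial_jv_i\,\partial_ia_j,\phi).
\end{equation}

\begin{lemma}\label{lem:press}
Let $\ba\in W^{1,\infty}(\Omega)^d$ and $0<\delta\le1$. There are $\lesssim\delta^{1-d}$ conditions on $q$ under which
\[
\|q\|\lesssim\|R\|_{-1}+\|\Div\bv\|+\|\bv\cdot\nabla\ba\|_{-1}+\delta\bigl(\delta+\|\ba\|_{L^\infty(\partial\Omega)}\bigr)\|\nabla\bv\| .
\]
\end{lemma}

\begin{proof}
Start from a fixed triangulation of $\Omega$ and subdivide a simplex $K$ regularly as long as $H_K>\max\{\delta,\dist(K,\partial\Omega)\}$. Hanging nodes are allowed. The subdivided simplices of generation $i$ lie within distance $O(2^{-i})$ of $\partial\Omega$, so there are $\lesssim2^{i(d-1)}$ of them, and they occur only for $2^{-i}\gtrsim\delta$. The final partition therefore has $\lesssim\delta^{1-d}$ cells. We require that $q$ have zero mean on each cell.

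Let $\omega$ be the union of the cells with $H_K>\dist(K,\partial\Omega)$. They have diameter at most $\delta$ and lie within $2\delta$ of the boundary, so \eqref{eq:cells} gives
\begin{equation}\label{eq:wall}
\|q\|_\omega\lesssim\|R\|_{-1}+\delta\bigl(\delta+\|\ba\|_{L^\infty(\partial\Omega)}\bigr)\|\nabla\bv\| .
\end{equation}

Decompose $q=\Delta\phi+q_0$ orthogonally in $L^2(\Omega)$, with $\phi\in H^2_0(\Omega)$ and $q_0$ harmonic. Then $\|\Delta\phi\|^2=(\ba\cdot\nabla\bv,\nabla\phi)-\langle R,\nabla\phi\rangle$ and $\|\nabla^2\phi\|=\|\Delta\phi\|$. By the first identity in \eqref{eq:comm},
\begin{equation}\label{eq:lap}
\|\Delta\phi\|\lesssim\|R\|_{-1}+\|\Div\bv\|+\|\bv\cdot\nabla\ba\|_{-1}.
\end{equation}
Let $\rho=\dist(\cdot,\partial\Omega)$. Testing $\Delta q_0=0$ with $(\rho-\epsilon)_+^2q_0$ and letting $\epsilon\to0$ gives $\|\rho\nabla q_0\|\le2\|q_0\|\le2\|q\|$. On each remaining cell $K$ we have $H_K\le\rho$, and therefore
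\[
\|q\|_K=\min_{c\in\mathbb R}\|q-c\|_K\le\|\Delta\phi\|_K+\pi^{-1}\|\rho\nabla q_0\|_K .
\]
It follows that $\|q\|\le\|q\|_\omega+\|\Delta\phi\|+\frac2\pi\|q\|$. Since $2/\pi<1$, the lemma follows from \eqref{eq:wall} and \eqref{eq:lap}.
\end{proof}

The next lemma exploits transport along streamlines. Its proof uses a stopping-time decomposition of Whitney type; cf.\ \cite{Stein}.

\begin{lemma}\label{lem:vel}
Let $\ba\in W^{\alpha,\infty}(\Omega)^d$ with $1\le\alpha\le\alpha_*$, and let $\ba=\bm0$ on $\partial\Omega$ if $\alpha\ge2$. There is $\theta_0>0$ such that, for $0<\theta\le\theta_0$ and $0<\eta\le1$, at most $c(\theta)\Lambda_\alpha(\eta^{-2})$ conditions on $\bv$ imply
\begin{equation}\label{eq:vel}
\|\bv\cdot\nabla\ba\|_{-1}\lesssim\eta\|\nabla\bv\|+\theta\|\ba\cdot\nabla\bv\|_{-1}.
\end{equation}
The constant in \eqref{eq:vel} is independent of $\theta$ and $\eta$.
\end{lemma}

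\begin{proof}
For $\alpha=1$, divide $\Omega$ into $\lesssim\eta^{-d/2}$ simplices of diameter at most $\eta^{1/2}$, and require that $\bv$ and $\bv\cdot\nabla\ba$ have zero mean on each. We may then subtract the cell means from a test function $\bw$, and two Poincar\'e inequalities give $|(\bv\cdot\nabla\ba,\bw)|\lesssim\eta\|\nabla\bv\|\|\nabla\bw\|$. From now on let $\alpha\in\{2,3\}$.

\emph{Step 1: a decomposition into cubes.}
Extend $\ba$ boundedly to $W^{\alpha,\infty}(\mathbb R^d)^d$ \cite[Chapter~VI]{Stein}. For a closed dyadic cube $Q$ of side $\ell_Q\le1$, let $tQ$ denote its concentric dilate, and put
\[
Q^*=48Q,\qquad L_Q=\|\nabla\ba\|_{L^\infty(Q^*)}+\ell_Q^{\alpha-1}.
\]
We have $L_Q\lesssim1$ and
\begin{equation}\label{eq:hess}
\ell_Q\|\nabla^2\ba\|_{L^\infty(Q^*)}\lesssim L_Q .
\end{equation}
This is immediate for $\alpha=2$, and follows from Taylor's formula for $\nabla\ba$ if $\alpha=3$. Call $Q$ \emph{admissible} if
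\[
\text{(a)}\quad \ell_Q^2L_Q\le\eta\qquad\text{or}\qquad\text{(b)}\quad \ell_QL_Q\le\theta\min_{Q^*}|\ba| .
\]
All sufficiently small cubes are admissible. If $Q$ is admissible and $P^*\subset Q^*$, then $P$ is admissible.

Let $\mathcal Q$ be the finite family of maximal admissible cubes that meet $\Omega$. It covers $\Omega$. Suppose that $Q,Q'\in\mathcal Q$, that $12Q\cap12Q'\ne\emptyset$, and that $\ell_{Q'}\le\ell_Q/4$. Then the parent $P$ of $Q'$ satisfies $P^*\subset Q^*$, which contradicts the maximality of $Q'$. Thus the sides of two such cubes differ by a factor of at most two. Consequently, the cubes $12Q$ have bounded overlap, and there is a smooth partition of unity $\{\chi_Q\}$ on $\Omega$ with $\chi_Q$ supported in the interior of $2Q$ and $|\nabla\chi_Q|\lesssim\ell_Q^{-1}$. The constants here depend only on $d$.

Impose $\int_\Omega\chi_Q\,\bv\cdot\nabla\ba=\bm0$ for all $Q\in\mathcal Q$. Let $\bw\in H^1_0(\Omega)^d$, and let $\overline\bw_Q$ be its mean over $2Q$. Then
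\begin{equation}\label{eq:split}
(\bv\cdot\nabla\ba,\bw)=\sum_{Q\in\mathcal Q}(\bv,\bg_Q),\qquad (\bg_Q)_i=\chi_Q\,\partial_i\ba\cdot(\bw-\overline\bw_Q).
\end{equation}

\emph{Step 2: local estimates.}
Put $n_Q=(\ell_Q^2L_Q/\eta)^{(d-1)/2}$. We show that, under $\lesssim1+n_Q$ further conditions independent of $\bw$, there is $\bz_Q\in H^1_0(\Omega)^d$ supported in $12Q$ with
\begin{equation}\label{eq:local}
\|\nabla\bz_Q\|\lesssim\theta\|\nabla\bw\|_{2Q},\qquad
|(\bv,\bg_Q)+(\ba\cdot\nabla\bv,\bz_Q)|\lesssim\eta\|\nabla\bv\|_{12Q}\|\nabla\bw\|_{2Q}.
\end{equation}
If $Q$ satisfies (a), impose $\int_{2Q}\bv=\bm0$ and take $\bz_Q=\bm0$. Then \eqref{eq:local} follows from the Poincar\'e inequality on $2Q$, applied to $\bv$ and to $\bw$.

Otherwise $Q$ satisfies (b), so $\ba$ has no zero in $Q^*$. Since $\ba=\bm0$ on $\partial\Omega$, we have $Q^*\subset\Omega$. By \eqref{eq:hess} and the Poincar\'e inequality,
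\begin{equation}\label{eq:gQ}
\|\nabla\bg_Q\|\lesssim L_Q\|\nabla\bw\|_{2Q}.
\end{equation}
Let $x_Q$ be the center of $Q$. Translate $x_Q$ to the origin, divide lengths by $\ell_Q$, divide $\ba$ by $|\ba(x_Q)|$, and rotate so that $\ba(0)=\bm e_1$. In these variables $|\nabla\ba|\le\theta$ on $Q^*$. For $(t,y)\in U=(-3,3)\times(-3,3)^{d-1}$, define the flow
\[
\partial_tX=\ba(X),\qquad X(0,y)=(0,y).
\]
By Gronwall's inequality, $X$ is $O(\theta)$-close to the identity in $C^1$. For $\theta\le\theta_0$ it is therefore a diffeomorphism onto its image, with bounded bi-Lipschitz constants, and
\[
2Q\subset\{|x|<2\}\subset X(U)\subset\{|x|<6\}\subset12Q .
\]
Since $\Div\ba=0$, its Jacobian determinant is $a_1(0,y)$. Set
\[
\bm G(y)=\int_{-3}^3\bg_Q\circ X\,dt,\qquad \overline\bv(y)=\frac16\int_{-3}^3\bv\circ X\,dt,\qquad
\bz(X(t,y))=\int_{-3}^t\Bigl(\bg_Q\circ X-\frac{\bm G}6\Bigr)dt' .
\]
Then $\bz\in H^1_0(X(U))^d$, $\|\nabla\bz\|\lesssim\|\nabla\bg_Q\|$, and $(\bg_Q-\ba\cdot\nabla\bz)\circ X=\bm G/6$. Hence
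\[
(\bv,\bg_Q)+(\ba\cdot\nabla\bv,\bz)=\int_{(-3,3)^{d-1}}\overline\bv(y)\cdot\bm G(y)\,a_1(0,y)\,dy .
\]
Divide $(-3,3)^{d-1}$ into $I^{d-1}$ equal cubes, where $I=\lceil n_Q^{1/(d-1)}\rceil$, and require that $\overline\bv$ have zero mean on each. Two Poincar\'e inequalities bound the last integral by a multiple of
\[
I^{-2}\|\nabla_y\overline\bv\|\,\|\nabla_y(a_1\bm G)\|\lesssim I^{-2}\|\nabla\bv\|_{12Q}\|\nabla\bg_Q\| .
\]
In the original variables, take $\bz_Q=\ell_Q|\ba(x_Q)|^{-1}\bz$. The last bound acquires the factor $\ell_Q^2$. Now \eqref{eq:local} follows from \eqref{eq:gQ}, (b), and $\ell_Q^2L_QI^{-2}\le\eta$.

By the bounded overlap, $\|\nabla\sum_Q\bz_Q\|\lesssim\theta\|\nabla\bw\|$. Summing \eqref{eq:local} in \eqref{eq:split} proves \eqref{eq:vel}.

\emph{Step 3: the number of conditions.}
In this step constants may depend on $\theta$. The cubes of side one contribute $\lesssim\eta^{-(d-1)/2}\lesssim\Lambda_\alpha(\eta^{-2})$ conditions. Every other $Q\in\mathcal Q$ has an inadmissible parent $P$, and $n_P\ge\max\{1,n_Q\}$. It suffices to bound $\sum n_P$ over all inadmissible cubes $P$ that meet $\Omega$.

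For dyadic numbers $\ell$ and $L$, let $\#(\ell,L)$ be the number of these cubes with $\ell_P=\ell$ and $L\le L_P<2L$. We claim that
\begin{equation}\label{eq:count}
\#(\ell,L)\lesssim\ell^{1-d}L^{-1/(\alpha-1)} .
\end{equation}
If $L\le2\ell^{\alpha-1}$, this follows from $\#(\ell,L)\lesssim\ell^{-d}$. Otherwise $\|\nabla\ba\|_{L^\infty(P^*)}\ge L/2$. By \eqref{eq:hess}, there is a fixed $c>0$ such that some derivative satisfies $|\partial_ia_j|\ge4cL$ on a subset of $P^*$ of measure $\gtrsim\ell^d$. Since (b) fails, $|\ba|\le c'L\ell$ on $P^*$. The cubes $P^*$ of a given size have bounded overlap and lie in a fixed box. Thus $\#(\ell,L)\,\ell^d\lesssim\sum_{i,j}|E_{ij}|$, where $E_{ij}$ is the part of that box on which
\[
|\partial_ia_j|\ge4cL\quad\text{and}\quad|a_j|\le c'L\ell .
\]
Divide each line parallel to $\bm e_i$ in the box into $\lesssim L^{-1/(\alpha-1)}$ segments, so short that $\partial_ia_j$ differs on each by at most $cL$ from a Taylor polynomial $T$ of degree $\alpha-2\le1$. On such a segment, $E_{ij}$ is contained in $\{|T|\ge3cL\}$, which consists of at most two intervals. On each interval $a_j$ is monotone with $|\partial_ia_j|\ge2cL$, so $E_{ij}$ has length at most $c'\ell/c$ there. Fubini's theorem gives $|E_{ij}|\lesssim\ell L^{-1/(\alpha-1)}$, and \eqref{eq:count} follows.

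We obtain
\[
\sum_Pn_P\lesssim\eta^{-\frac{d-1}2}\sum_{\ell,L}L^{\frac{d-1}2-\frac1{\alpha-1}},
\]
where the sum runs over dyadic pairs with $\ell\le1$, $\ell^{\alpha-1}<2L\lesssim1$ and $2\ell^2L>\eta$. If $\alpha=\alpha_*$, the exponent of $L$ is zero, and there are $\lesssim\log^2(2+\eta^{-2})$ pairs. The only other case is $d=\alpha=2$. There the exponent is $-1/2$, we have $8L^3>\eta$, and each $L$ occurs with $\lesssim1+\log(8L^3/\eta)$ values of $\ell$. The total is then $\lesssim\eta^{-1/2}\eta^{-1/6}=\Lambda_2(\eta^{-2})$.
\end{proof}

\begin{proposition}\label{prop:cont}
In each of the cases {\rm(A)--(C)} and for $0<\eta\le1$, there are $\lesssim\Lambda(\eta^{-2})$ conditions on $(\bv,q)$ under which
\[
\|q\|\lesssim\|R(\bv,q)\|_{-1}+\|\Div\bv\|+\eta\|\nabla\bv\| .
\]
\end{proposition}

\begin{proof}
In case (A), use \eqref{eq:cells} on a triangulation of $\Omega$ of size $\eta$. In case (B), combine Lemma~\ref{lem:press} for $\delta=\eta$ with Lemma~\ref{lem:vel} for $\alpha=1$. In case (C), combine the two lemmas with $\delta=\eta^{1/2}$. In the last two cases we get the claim with the additional term $\theta\|\ba\cdot\nabla\bv\|_{-1}\le\theta(\|R\|_{-1}+\|q\|)$ on the right. It is absorbed by fixing a sufficiently small $\theta$.
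\end{proof}

To pass to the discrete problem using only \eqref{eq:infsup}, we mollify and then interpolate, in the spirit of \cite{EG}.

\begin{lemma}\label{lem:smooth}
Let $0<\vartheta\le1$ and $h\le\vartheta^2$. There are bounded linear operators $\cJ:L^2(\Omega)\to L^2(\Omega)$ and $T_h:H^1_0(\Omega)^d\to\bV_h$ such that, with constants independent of $\vartheta$,
\[
\|\nabla T_h\bw\|\lesssim\|\nabla\bw\|,\qquad \|\bw-T_h\bw\|\lesssim\vartheta^{-1}h\|\nabla\bw\|,\qquad
\|\Div T_h\bw-\cJ\Div\bw\|\lesssim\vartheta\|\nabla\bw\| .
\]
\end{lemma}

\begin{proof}
As $\Omega$ is Lipschitz, there are finitely many $\chi_i\in C_0^\infty(\mathbb R^d)$ with sum one near $\overline\Omega$, and open truncated cones $\Gamma_i$ with $(\overline\Omega\cap\operatorname{supp}\chi_i)+\Gamma_i\subset\Omega$. Take $\zeta_i\in C_0^\infty(\Gamma_i)$ with integral one. Put $\epsilon=h/\vartheta\le\vartheta$ and $\zeta_i^\epsilon=\epsilon^{-d}\zeta_i(\cdot/\epsilon)$. For $g$ extended by zero, define
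\[
\cJ g=\sum_i\zeta_i^\epsilon*(\chi_ig)\in C_0^\infty(\Omega),
\]
componentwise for vector fields. The usual mollifier estimates give
\[
\epsilon^{-1}\|\bw-\cJ\bw\|+\|\nabla\cJ\bw\|+\epsilon\|\nabla^2\cJ\bw\|\lesssim\|\nabla\bw\| .
\]
Since $\sum_i\nabla\chi_i=0$ on $\Omega$,
\[
\Div\cJ\bw-\cJ\Div\bw=\sum_i\bigl[\zeta_i^\epsilon*(\nabla\chi_i\cdot\bw)-\nabla\chi_i\cdot\bw\bigr],
\]
and this has norm $\lesssim\epsilon\|\nabla\bw\|$. Let $T_h\bw$ be the Lagrange interpolant of $\cJ\bw$. The interpolation error is $\lesssim\vartheta\|\nabla\bw\|$ in $H^1$ and $\lesssim h\vartheta\|\nabla\bw\|$ in $L^2$, which proves the three estimates.
\end{proof}

\section{Algebraic problem and Schur complement preconditioner}\label{sec:alg}

We keep the notation of \cite{HO}. Fix bases of $\bV_h$ and $Q_h$, and identify $u\in\mathbb R^n$ and $p\in\mathbb R^m$ with the functions $\bu_h$ and $p_h$. Let $D$, $N$, $G$, $B$, $M$ and $C$ be the matrices of the forms $(\nabla\bu,\nabla\bv)$, $(\ba\cdot\nabla\bu,\bv)$, $(\Div\bu,\Div\bv)$, $-(q,\Div\bu)$, $(p,q)$ and $\tau^{-1}s(p,q)$, respectively. The matrix $N$ is skew-symmetric. Set
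\begin{gather*}
A_s=\nu D+\gamma G,\qquad A_\gamma=A_s+N,\qquad S=BA_\gamma^{-1}B^T+C,\qquad \hS=\tau^{-1}M+C,\\
\cK=\begin{pmatrix}A_\gamma&B^T\\B&-C\end{pmatrix},\qquad
\mathcal M=\begin{pmatrix}A_s&0\\0&\hS\end{pmatrix}.
\end{gather*}
The discrete problem is $\cK x=b$, where the pressure component of $b$ is zero. We write $\langle\cdot,\cdot\rangle$ for the Euclidean product, and $\langle\cdot,\cdot\rangle_F=\langle F\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the product and norm of a symmetric positive definite matrix $F$. Note that
\begin{equation}\label{eq:As}
\tau\|\Div\bu_h\|^2\le\|u\|_{A_s}^2\le\tau\|\nabla\bu_h\|^2 .
\end{equation}

In this section, given $p\in\mathbb R^m$, we put $u=-A_\gamma^{-1}B^Tp$ and $e=(\tau\langle Sp,p\rangle)^{1/2}$. Then
\begin{equation}\label{eq:energy}
\langle Sp,p\rangle=\|u\|_{A_s}^2+\langle Cp,p\rangle .
\end{equation}
Together with \eqref{eq:As}, this gives
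\begin{equation}\label{eq:e}
s(p_h,p_h)^{1/2}\le e,\qquad \|\nabla\bu_h\|\le\kappa^{1/2}e,\qquad \|\Div\bu_h\|\le\tau^{-1}e,\qquad \tau\|p\|_{\hS}^2\le\|p_h\|^2+e^2 .
\end{equation}
The equation $A_\gamma u+B^Tp=0$ implies
\begin{equation}\label{eq:mom}
|(\ba\cdot\nabla\bu_h,\bw_h)-(p_h,\Div\bw_h)|\le e\|\nabla\bw_h\|\qquad\forall\bw_h\in\bV_h .
\end{equation}

\subsection{A symmetric eigenvalue problem}

Let $\lambda_1\le\dots\le\lambda_m$ and the $\hS$-orthonormal vectors $\varphi_j$ solve
\[
\tfrac12(S+S^T)\varphi_j=\lambda_j\hS\varphi_j ,
\]
and let $\cN(t)$ be the number of eigenvalues $\lambda_j<t$. The analysis in \cite{HO} rests on the extreme eigenvalues, and \eqref{eq:extreme} below is essentially contained in the proof of \cite[Theorem~3.2]{HO}. The new statement is \eqref{eq:N}.

\begin{theorem}\label{thm:count}
For all $\nu>0$, $\gamma\ge0$ and $h$,
\begin{equation}\label{eq:extreme}
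(1+\kappa)^{-1}\lesssim\lambda_1\le\lambda_m\le1 .
\end{equation}
In each of the cases {\rm(A)--(C)} there is a constant $c_0\in(0,1]$ such that
\begin{equation}\label{eq:N}
\cN(t)\lesssim\Lambda(\kappa t)\qquad\text{for }0<t\le c_0/\sigma .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:As}, $\|u\|_{A_s}^2=(p_h,\Div\bu_h)\le\tau^{-1/2}\|p_h\|\|u\|_{A_s}$. With \eqref{eq:energy}, this shows $\lambda_m\le1$. From \eqref{eq:infsup}, \eqref{eq:mom} and the Friedrichs inequality we get $\|p_h\|\lesssim e+\|\nabla\bu_h\|$, and \eqref{eq:e} completes the proof of \eqref{eq:extreme}.

Let $0<\eta,\vartheta\le1$, and assume first that $h\le\vartheta^2$. Take the operators of Lemma~\ref{lem:smooth} and put
\[
q=\cJ^*p_h,\qquad e_h=e+\vartheta^{-1}h\|\nabla\bu_h\|,
\]
where $\cJ^*$ is the adjoint in $L^2(\Omega)$. For $\bw\in H^1_0(\Omega)^d$,
\begin{align*}
\langle R(\bu_h,q),\bw\rangle={}&\bigl[(\ba\cdot\nabla\bu_h,T_h\bw)-(p_h,\Div T_h\bw)\bigr]\\
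&+(\ba\cdot\nabla\bu_h,\bw-T_h\bw)+(p_h,\Div T_h\bw-\cJ\Div\bw).
\end{align*}
Hence, by \eqref{eq:mom} and Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:Rq}
\|R(\bu_h,q)\|_{-1}\lesssim e_h+\vartheta\|p_h\| .
\end{equation}
For $\bw_h\in\bV_h$, write
\[
(p_h,\Div\bw_h)=(p_h,\Div(\bw_h-T_h\bw_h))+(p_h,\Div T_h\bw_h-\cJ\Div\bw_h)+(q,\Div\bw_h).
\]
The first term is $\lesssim e_h\|\nabla\bw_h\|$, by \eqref{eq:mom} with the test function $\bw_h-T_h\bw_h$. Therefore \eqref{eq:infsup} gives
\begin{equation}\label{eq:pq}
\|p_h\|\lesssim e_h+\vartheta\|p_h\|+\|q\| .
\end{equation}

The pair $(\bu_h,q)$ depends linearly on $p$. It therefore satisfies the conditions of Proposition~\ref{prop:cont} for all $p$ in a subspace of codimension $\lesssim\Lambda(\eta^{-2})$. On this subspace, the proposition, \eqref{eq:Rq} and \eqref{eq:pq} yield
\[
\|p_h\|\lesssim e_h+\|\Div\bu_h\|+\eta\|\nabla\bu_h\|+\vartheta\|p_h\|,
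\]
with a constant independent of $\vartheta$ and $\eta$. Fix $\vartheta$ so small that the last term is absorbed. By \eqref{eq:e} and \eqref{eq:par}, there is $c\ge1$ such that, on the same subspace,
\begin{equation}\label{eq:sub}
\|p\|_{\hS}^2\le c\,(\sigma+\kappa\eta^2)\langle Sp,p\rangle .
\end{equation}
If $h>\vartheta^2$ or $\eta>1$, then $\sigma+\kappa\eta^2\gtrsim1+\kappa$. In these cases \eqref{eq:sub} holds on all of $\mathbb R^m$ by \eqref{eq:extreme}, after enlarging $c$.

Let $c_0=1/(2c)$ and $t\le c_0/\sigma$, and choose $\eta^2=c_0/(\kappa t)$. Then $c(\sigma+\kappa\eta^2)\le1/t$, and the Courant--Fischer principle gives \eqref{eq:N}.
\end{proof}

\subsection{Coarse pressure spaces}

Let $Z\in\mathbb R^{m\times m_0}$ have full column rank; $m_0=0$ is allowed. Denote by $\lambda_Z$ the largest number in $(0,1]$ for which the weak approximation property
\begin{equation}\label{eq:wap}
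\lambda_Z\min_{p_0\in\mathbb R^{m_0}}\|p-Zp_0\|_{\hS}^2\le\langle Sp,p\rangle\qquad\forall p\in\mathbb R^m
\end{equation}
holds. The \emph{spectral coarse space} is spanned by the $\varphi_j$ with $\lambda_j<c_0/\sigma$. By Theorem~\ref{thm:count}, it satisfies
\begin{equation}\label{eq:spectral}
m_0\lesssim\Lambda(\kappa/\sigma),\qquad\lambda_Z\ge c_0/\sigma .
\end{equation}

We also construct a space that needs no eigenvectors and does not depend on $\ba$. Take a shape-regular quasi-uniform triangulation of $\Omega$ of size $H\le1$, which need not be related to the fine mesh. Let $Q_H$ be the space of discontinuous piecewise linear functions on it, and let $W$ be the matrix of $L^2$ products between the basis of $Q_h$ (rows) and a basis of $Q_H$ (columns). The \emph{geometric coarse space} is the range of $\hS^{-1}W$, so $m_0\lesssim H^{-d}$.

For this space only, we assume a Fortin-type condition of the kind used in \cite{BF}: for each $\bw\in H^1_0(\Omega)^d$ there is $\bw_h\in\bV_h$ with
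\begin{equation}\label{eq:fortin}
\|\nabla\bw_h\|+h^{-1}\|\bw-\bw_h\|\lesssim\|\nabla\bw\|,\qquad
|(q_h,\Div(\bw-\bw_h))|\lesssim s(q_h,q_h)^{1/2}\|\nabla\bw\|
\end{equation}
for all $q_h\in Q_h$. Our constants then also depend on those in \eqref{eq:fortin}. If the pressures are continuous and $h^2\|\nabla q_h\|^2\lesssim s(q_h,q_h)$, then \eqref{eq:fortin} holds for the Scott--Zhang interpolant, by integration by parts. By an inverse inequality, this covers the stabilization of \cite{DB} for $P_1$--$P_1$ and $Q_1$--$Q_1$ elements.

\begin{theorem}\label{thm:geo}
Let $\ba\in W^{1,\infty}(\Omega)^d$ vanish on $\partial\Omega$, and assume \eqref{eq:fortin}. Then the geometric coarse space satisfies
\[
\lambda_Z^{-1}\lesssim1+\kappa h^2+\kappa H^4+\tau^{-2}H^2 .
\]
\end{theorem}

\begin{proof}
Let $\Pi_H$ be the $L^2$ projection onto $Q_H$, and let $g=p_h-\Pi_Hp_h$. Let $p_1$ be the component of $p$ that is $\hS$-orthogonal to the coarse space. Then $W^Tp_1=0$, that is, $p_{1,h}\perp Q_H$. Therefore
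\[
\tau\|p_1\|_{\hS}^2=\tau\langle\hS p_1,p\rangle=(p_{1,h},g)+s(p_{1,h},p_h),
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:p1}
\tau\|p_1\|_{\hS}^2\le\|g\|^2+e^2 .
\end{equation}

Let $\bw_0$ be the sum of the Bogovskii fields \eqref{eq:bog} of $g$ on the coarse cells $K$. Since $g$ is orthogonal to linear functions, $\int_K\bw_0=-\int_Kx\,g=\bm0$. The Poincar\'e inequality then gives $|(\bw_0,\bv)|\lesssim H^2\|g\|\|\nabla\bv\|$ for all $\bv\in H^1(\mathbb R^d)^d$. In terms of the Fourier transform, $|\xi|^{-1}\widehat\bw_0$ has $L^2$ norm $\lesssim H^2\|g\|$. The Helmholtz decomposition $\bw_0=\nabla\phi+\curl\Psi$ in $\mathbb R^d$, with scalar $\Psi$ if $d=2$, has $|\widehat\phi|,|\widehat\Psi|\le|\xi|^{-1}|\widehat\bw_0|$. With \eqref{eq:bog} we obtain
\[
\|\nabla^i\phi\|_{\mathbb R^d}+\|\nabla^i\Psi\|_{\mathbb R^d}\lesssim H^{2-i}\|g\|,\qquad i=0,1,2 .
\]
Choose $\chi\in C_0^\infty(\Omega)$ equal to one at distance greater than $H$ from $\partial\Omega$, with $|\nabla^i\chi|\lesssim H^{-i}$. Put
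\[
\bw=\bw_0-\curl(\chi\Psi),\qquad \bw_b=\bw-\nabla(\chi\phi).
\]
Then $\bw\in H^1_0(\Omega)^d$, $\Div\bw=g$ and $\|\nabla\bw\|\lesssim\|g\|$. The field $\bw_b$ satisfies $\|\bw_b\|\lesssim H\|g\|$ and is supported within distance $H$ of $\partial\Omega$, where $|\ba|\lesssim H$. Applying both identities in \eqref{eq:comm} to $\chi\phi$, we find
\[
|(\ba\cdot\nabla\bu_h,\bw)|\lesssim\bigl(H^2\|\nabla\bu_h\|+H\|\Div\bu_h\|\bigr)\|g\| .
\]
By \eqref{eq:fortin} and \eqref{eq:mom}, $\|R(\bu_h,p_h)\|_{-1}\lesssim e+h\|\nabla\bu_h\|$. Since
\[
\|g\|^2=(p_h,\Div\bw)=(\ba\cdot\nabla\bu_h,\bw)-\langle R(\bu_h,p_h),\bw\rangle,
\]
we conclude that $\|g\|\lesssim e+(h+H^2)\|\nabla\bu_h\|+H\|\Div\bu_h\|$. The theorem follows from \eqref{eq:e} and \eqref{eq:p1}.
\end{proof}

\section{Block preconditioner and convergence analysis}\label{sec:conv}

The preconditioner of \cite{HO} is
\[
\hP=\begin{pmatrix}A_\gamma&B^T\\0&-\hS\end{pmatrix}.
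\]
We analyze it together with a two-level variant $\cP_Z$, in which the coarse pressures are solved for along with the velocity. For $z=(f,g)$, define $\cP_Z^{-1}z=(u,p)$ by
\begin{equation}\label{eq:PZ}
p_1=-\hS^{-1}g,\qquad
\begin{pmatrix}A_\gamma&B^TZ\\Z^TB&-Z^TCZ\end{pmatrix}\begin{pmatrix}u\\p_0\end{pmatrix}
=\begin{pmatrix}f-B^Tp_1\\Z^T(g+Cp_1)\end{pmatrix},\qquad p=p_1+Zp_0 .
\end{equation}
The system is uniquely solvable because $Z^TSZ$ has a positive definite symmetric part. For $m_0=0$ we have $\cP_Z=\hP$. Let
\[
\cR_Z=\{(f,g)\in\mathbb R^{n+m}:\ Z^Tg=0\}.
\]
As in \cite{HO}, GMRES is preconditioned from the right and minimizes the residual in the $\mathcal M^{-1}$ norm. For $m_0=0$, the following lemma restates the argument of \cite{KS,HO} without taking an infimum over $z$.

\begin{lemma}\label{lem:fov}
Let $z=(f,g)\in\cR_Z$, $(u,p)=\cP_Z^{-1}z$ and $y=\cK\cP_Z^{-1}z$. Then $y\in\cR_Z$, and
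\begin{align}
\|z\|_\Mi^2&=\|f\|_{A_s^{-1}}^2+\min_{p_0}\|p-Zp_0\|_{\hS}^2,\label{eq:f0}\\
\langle y,z\rangle_\Mi&\ge\tfrac12\|y\|_\Mi^2,\label{eq:f1}\\
\langle y,z\rangle_\Mi&\ge\tfrac12\bigl(\|f\|_{A_s^{-1}}^2+\langle Sp,p\rangle\bigr).\label{eq:f2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:PZ}, $y=(f,g')$ with $g'=Bu-Cp$ and $Z^Tg'=Z^Tg=0$. Also $Z^T\hS p_1=0$ and $\|g\|_{\hS^{-1}}=\|p_1\|_{\hS}$, which proves \eqref{eq:f0}. Since $Z^Tg'=0$,
\begin{equation}\label{eq:yz}
\langle y,z\rangle_\Mi=\|f\|_{A_s^{-1}}^2-\langle g',p_1\rangle=\|f\|_{A_s^{-1}}^2-\langle g',p\rangle .
\end{equation}
Substituting $B^Tp=f-A_\gamma u$, we get
\[
\langle y,z\rangle_\Mi=\|f\|_{A_s^{-1}}^2-\langle f,u\rangle+\|u\|_{A_s}^2+\langle Cp,p\rangle
\ge\tfrac12\bigl(\|f\|_{A_s^{-1}}^2+\|u\|_{A_s}^2+\langle Cp,p\rangle\bigr).
\]
For every $q\in\mathbb R^m$ we have $|\langle g',q\rangle|\le(\tau\|\Div\bu_h\|^2+\langle Cp,p\rangle)^{1/2}\|q\|_{\hS}$. By \eqref{eq:As}, it follows that $\|g'\|_{\hS^{-1}}^2\le\|u\|_{A_s}^2+\langle Cp,p\rangle$. This proves \eqref{eq:f1}.

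Next, $g'=BA_\gamma^{-1}f-Sp$. With $w=A_\gamma^{-T}B^Tp$, the identity \eqref{eq:yz} becomes
\[
\langle y,z\rangle_\Mi=\|f\|_{A_s^{-1}}^2-\langle f,w\rangle+\langle Sp,p\rangle .
\]
As $\|w\|_{A_s}^2=\langle BA_\gamma^{-1}B^Tp,p\rangle\le\langle Sp,p\rangle$, this proves \eqref{eq:f2}.
\end{proof}

We use the following bound of Blechta, which builds on \cite{Moret}. It is stated there for complex Hilbert spaces and applies to real data by complexification.

\begin{lemma}[{\cite[Lemma~4.3]{Blechta}}]\label{lem:moret}
Let $\cB$ be an invertible operator on a finite-dimensional inner product space. For every scalar $\omega$, the GMRES residuals for $\cB$ satisfy
\[
\|r_k\|\le\|r_0\|\prod_{j=1}^k\varsigma_j(I-\omega\cB^{-1}),
\]
where $\varsigma_1\ge\varsigma_2\ge\dots$ are the singular values with respect to that inner product.
\end{lemma}

Our first main result concerns the unmodified preconditioner.

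\begin{theorem}\label{thm:main}
Assume \eqref{eq:infsup} and one of {\rm(A)--(C)}. Let $\nu>0$, $\gamma\ge0$ and $h$ be arbitrary. For every $t\in(0,1]$, the residuals of full GMRES with the preconditioner $\hP$ satisfy
\begin{equation}\label{eq:prod}
\|r_k\|_\Mi\le\Bigl(\prod_{\lambda_j<t}\frac{3t}{\lambda_j}\Bigr)\Bigl(1-\frac t4\Bigr)^{k/2}\|r_0\|_\Mi .
\end{equation}
There is a constant $c_1$ such that, for $0<t\le c_0/\sigma$,
\begin{equation}\label{eq:main}
\|r_k\|_\Mi\le e^{c_1\Lambda(\kappa t)}\Bigl(1-\frac t4\Bigr)^{k/2}\|r_0\|_\Mi .
\end{equation}
Hence a relative residual $\varepsilon\le1/2$ is reached after
\begin{equation}\label{eq:its}
k\lesssim\sigma\bigl(\Lambda(\kappa/\sigma)+\log\varepsilon^{-1}\bigr)
\end{equation}
iterations. In particular, if $\ba\in W^{5-d,\infty}(\Omega)^d$ vanishes on $\partial\Omega$, $\gamma\gtrsim1$ and $h^2\lesssim\nu(\nu+\gamma)$, then
\[
k\lesssim\kappa^{(d-1)/4}\log^2(2+\kappa)+\log\varepsilon^{-1},\qquad \kappa=\frac1{\nu(\nu+\gamma)} .
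\]
\end{theorem}

\begin{proof}
All norms and products on $\mathbb R^{n+m}$ in this proof are those of $\mathcal M^{-1}$. Let $\cB=\cK\hP^{-1}$, and set $\lambda_j=1$ for $j>m$. Let $\mathcal W_j$ consist of all $z=(f,g)$ with $\varphi_i^Tg=0$ for $i\le\min\{j-1,m\}$. This subspace has codimension at most $j-1$. For $z\in\mathcal W_j$, the pressure $p=-\hS^{-1}g$ is $\hS$-orthogonal to these $\varphi_i$. Thus \eqref{eq:f0}, \eqref{eq:f2} and $\lambda_j\le1$ give
\begin{equation}\label{eq:Wj}
\langle y,z\rangle\ge\tfrac12\lambda_j\|z\|^2\qquad\text{for }z\in\mathcal W_j,\ y=\cB z .
\end{equation}

Take $\omega=t/2$. By the min-max principle, $\varsigma_j(I-\omega\cB^{-1})$ is at most the maximum of $\|y-\omega z\|/\|y\|$ over $0\ne z\in\mathcal W_j$. If $\lambda_j\ge t$, then \eqref{eq:Wj} and \eqref{eq:f1} imply
\[
\|y-\omega z\|^2=\|y\|^2-2\omega\langle y,z\rangle+\omega^2\|z\|^2\le\|y\|^2-\omega\langle y,z\rangle\le\Bigl(1-\frac t4\Bigr)\|y\|^2 .
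\]
If $\lambda_j<t$, then \eqref{eq:Wj} gives $\|z\|\le2\|y\|/\lambda_j$, and so
\[
\|y-\omega z\|\le\frac{2t}{\lambda_j}\|y\|\le\frac{3t}{\lambda_j}\Bigl(1-\frac t4\Bigr)^{1/2}\|y\| .
\]
Lemma~\ref{lem:moret} now proves \eqref{eq:prod}, since all factors in the product exceed one.

For $t\le c_0/\sigma$, Theorem~\ref{thm:count} yields
\[
\log\prod_{\lambda_j<t}\frac{3t}{\lambda_j}=\cN(t)\log3+\int_0^t\cN(x)\,\frac{dx}x\lesssim\Lambda(\kappa t),
\]
where we used $\Lambda(\kappa x)\le(x/t)^{1/4}\Lambda(\kappa t)$ for $x\le t$. This proves \eqref{eq:main}. The choice $t=c_0/\sigma$ gives \eqref{eq:its}. Under the last set of assumptions, $\sigma\simeq1$ and $\Lambda=\Lambda_{\alpha_*}$.
\end{proof}

For $t=\lambda_1$ the product in \eqref{eq:prod} is empty, and \eqref{eq:extreme} gives back \eqref{eq:HO}. For $\sigma\simeq1$, the bound \eqref{eq:main} shows that a small viscosity causes at most an initial delay, after which the bound decays at a rate independent of $\nu$ and $h$.

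\begin{remark}
An improvement in the exponent remains without any restriction on $h$. Let $\gamma\simeq1$ and $\nu\le1/2$, assume (C) with $\alpha=\alpha_*$, and put $h_0=\nu^{2/(d+5)}$. For $h\le h_0$, apply \eqref{eq:main} with $t\simeq\nu/h_0^2$. For $h>h_0$, GMRES terminates after at most $m+1\lesssim h_0^{-d}$ steps, since $\cK\hP^{-1}-I$ has rank at most $m$. In both cases
\[
k\lesssim\nu^{-2d/(d+5)}\bigl(\log^2\nu^{-1}+\log\varepsilon^{-1}\bigr).
\]
The exponent is $4/7$ for $d=2$ and $3/4$ for $d=3$.
\end{remark}

Our second main result shows that a coarse space removes the delay. For a matrix $\cB$ that leaves $\cR_Z$ invariant, let
\[
\mu_Z(\cB)=\inf_{0\ne z\in\cR_Z}\frac{\langle\cB z,z\rangle_\Mi}{\|z\|_\Mi^2}.
\]
For $m_0=0$ this is the quantity $\mu(\cB)$ of \cite{HO}. The requirement $r_0\in\cR_Z$ below holds for the zero initial guess. Any other initial guess satisfies it after one update $x_0\leftarrow x_0+\cP_Z^{-1}r_0$.

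\begin{theorem}\label{thm:two}
Assume \eqref{eq:infsup}. For every $Z$,
\begin{equation}\label{eq:muZ}
\mu_Z(\cK\cP_Z^{-1})\ge\frac{\lambda_Z}2,\qquad \mu_Z(\cP_Z\cK^{-1})\ge\frac12 .
\end{equation}
If $r_0\in\cR_Z$, then full or restarted GMRES with the preconditioner $\cP_Z$ satisfies
\begin{equation}\label{eq:rateZ}
\|r_k\|_\Mi\le\Bigl(1-\frac{\lambda_Z}4\Bigr)^{k/2}\|r_0\|_\Mi .
\end{equation}
Let $h^2\lesssim\nu(\nu+\gamma)$. Then $\lambda_Z\gtrsim1$, uniformly in $\nu$, $\gamma$ and $h$, in each of the following cases.
\begin{enumerate}
\item[\rm(i)] One of {\rm(A)--(C)} holds, $\gamma\gtrsim1$, and $Z$ spans the spectral coarse space. Here $m_0\lesssim\Lambda(\kappa)$.
\item[\rm(ii)] The wind is Lipschitz and vanishes on $\partial\Omega$, \eqref{eq:fortin} holds, and $Z$ spans the geometric coarse space with $H\simeq\min\{1,\kappa^{-1/4},\tau\}$. Here $m_0\lesssim1+\kappa^{d/4}+\tau^{-d}$.
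\end{enumerate}
Conversely, for all parameters and every $Z$ with $2m_0<m$,
\begin{equation}\label{eq:conv}
\mu_Z(\cK\cP_Z^{-1})\le\lambda_{2m_0+1}.
\end{equation}
\end{theorem}

\begin{proof}
The first bound in \eqref{eq:muZ} follows from \eqref{eq:f0}, \eqref{eq:f2} and \eqref{eq:wap}. In particular, $\cK\cP_Z^{-1}$ maps $\cR_Z$ bijectively onto itself. It also preserves $Z^Tg$, so it is invertible on $\mathbb R^{n+m}$. The second bound in \eqref{eq:muZ} is then \eqref{eq:f1}.

For $z\in\cR_Z$ and $y=\cK\cP_Z^{-1}z$, the two bounds give
\[
\|z-\tfrac12y\|_\Mi^2\le\|z\|_\Mi^2-\tfrac12\langle y,z\rangle_\Mi\le\Bigl(1-\frac{\lambda_Z}4\Bigr)\|z\|_\Mi^2 .
\]
All residuals stay in $\cR_Z$, and each GMRES step reduces the residual at least this much. This is the classical argument of \cite{Starke}, and it proves \eqref{eq:rateZ}. Case (i) follows from \eqref{eq:spectral}, and case (ii) from Theorem~\ref{thm:geo}.

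For \eqref{eq:conv}, choose $p\ne0$ in the span of $\varphi_1,\dots,\varphi_{2m_0+1}$ with $Z^T\hS p=0$ and $Z^TSp=0$. Then $z=(0,-\hS p)$ belongs to $\cR_Z$, and \eqref{eq:PZ} is solved by $p_1=p$, $p_0=0$ and $u=-A_\gamma^{-1}B^Tp$. Hence $y=(0,-Sp)$, and
\[
\langle y,z\rangle_\Mi=\langle Sp,p\rangle\le\lambda_{2m_0+1}\|p\|_{\hS}^2=\lambda_{2m_0+1}\|z\|_\Mi^2 .\qedhere
\]
\end{proof}

\begin{remark}
The coarse correction does not change the discrete solution, in contrast to an increase of $\gamma$. Forming $Z^TSZ$ takes $m_0$ independent solves with $A_\gamma$. After that, \eqref{eq:PZ} takes two solves with $A_\gamma$, one with $\hS$, and one with $Z^TSZ$. For $\sigma\simeq1$, the bound on the number of setup solves is of the same order as the delay in Theorem~\ref{thm:main}. We therefore claim no saving in total work for a single right-hand side. The gain is a parameter-independent contraction at every step, for any restart length and any further right-hand side.
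\end{remark}

\section{Examples: arrays of vortices}\label{sec:ex}

In this section we assume that the pressure approximation is consistent:
\begin{equation}\label{eq:cons}
\inf_{q_h\in Q_h}\bigl(\|q-q_h\|^2+s(q_h,q_h)\bigr)\to0\quad\text{as }h\to0,\qquad\forall q\in C_0^\infty(\Omega)\cap L_0^2(\Omega).
\end{equation}
This holds, for instance, for the stabilization of \cite{DB}.

We need a nonzero smooth steady Euler flow,
\[
\bm U\cdot\nabla\bm U+\nabla P=\bm0,\qquad\Div\bm U=0\qquad\text{in }\mathbb R^d,
\]
with $\bm U$ and $P$ supported in the open unit ball. For $d=2$, take $\bm U=\zeta(|x|)x^\perp$ and $P=-\int_{|x|}^\infty r\zeta(r)^2\,dr$ with $0\ne\zeta\in C_0^\infty(0,1)$. For $d=3$, Gavrilov \cite{Gav} proved that a nonzero smooth solution with compactly supported velocity exists. Its pressure is constant outside a ball, so a rescaling and the subtraction of a constant give the required pair. Multiplying the equation by $x$ and integrating gives $\int|\bm U|^2=-d\int P$, so $P\ne0$. We use disjoint rescaled copies of this flow, a device that also appears in \cite{CLV}.

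\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:infsup} and \eqref{eq:cons}, and let $0\le\alpha\le\alpha_*$. For every $j\ge1$ there is a divergence-free $\ba\in C_0^\infty(\Omega)^d$ with $\|\ba\|_{W^{\alpha,\infty}(\Omega)}\le1$ such that, for all $\nu>0$ and $\gamma\ge0$,
\begin{equation}\label{eq:sharp}
\limsup_{h\to0}\lambda_j\lesssim\kappa^{-1}j^{(2\alpha+2)/d},
\end{equation}
with a constant independent of $j$. Consequently, suppose that every divergence-free $\ba\in C_0^\infty(\Omega)^d$ in this unit ball admits, on all sufficiently fine meshes, a coarse space of dimension at most $m_0$ with $\mu_Z(\cK\cP_Z^{-1})\ge\mu_0>0$. Then
\[
m_0+1\gtrsim(\mu_0\kappa)^{d/(2\alpha+2)} .
\]
\end{theorem}

\begin{proof}
Choose $j+1$ disjoint balls in $\Omega$ with centers $x_i$ and a common radius $H\simeq j^{-1/d}$, $H\le1$. Let $\bm U_i=\bm U((\cdot-x_i)/H)$ and $P_i=P((\cdot-x_i)/H)$. Put
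\[
\ba=cH^\alpha\sum_i\bm U_i,
\]
where $c>0$ depends only on $\bm U$ and is so small that $\|\ba\|_{W^{\alpha,\infty}(\Omega)}\le1$. For $\xi\in\mathbb R^{j+1}$ with $\sum_i\xi_i=0$, define
\[
\bv=\sum_i\xi_i\bm U_i,\qquad q=cH^\alpha\sum_i\xi_iP_i .
\]
Then $q$ has zero mean, $\Div\bv=0$, and $R(\bv,q)=\bm0$. By scaling,
\begin{equation}\label{eq:scale}
\|\nabla\bv\|^2\simeq H^{d-2}|\xi|^2,\qquad\|q\|^2\simeq H^{2\alpha+d}|\xi|^2 .
\end{equation}

Fix $\nu$ and $\gamma$. Let $\bv_h$ be the Lagrange interpolant of $\bv$, and choose approximations $p_h$ of $q$ as in \eqref{eq:cons}, linearly in $\xi$. Let $v$ and $p$ be their coefficient vectors, and put $f=A_\gamma v+B^Tp$. As $h\to0$, uniformly for $|\xi|=1$,
\[
\|v\|_{A_s}\to\nu^{1/2}\|\nabla\bv\|,\qquad\|R(\bv_h,p_h)\|_{-1}\to0,\qquad\langle Cp,p\rangle\to0 .
\]
Hence $\|f\|_{A_s^{-1}}\le\nu^{1/2}\|\nabla\bv\|+o(1)$. We have $-A_\gamma^{-1}B^Tp=v-A_\gamma^{-1}f$ and $\|A_\gamma^{-1}f\|_{A_s}\le\|f\|_{A_s^{-1}}$. Thus \eqref{eq:energy} gives
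\[
\langle Sp,p\rangle\le4\nu\|\nabla\bv\|^2+o(1),\qquad\text{while}\qquad\|p\|_{\hS}^2\ge\tau^{-1}\|q\|^2-o(1).
\]
For small $h$, the vectors $p$ form a space of dimension $j$. The Courant--Fischer principle and \eqref{eq:scale} give $\limsup\lambda_j\lesssim\nu\tau H^{-2\alpha-2}$, which is \eqref{eq:sharp}. The last assertion follows from \eqref{eq:conv} with $j=2m_0+1$.
\end{proof}

Thus the powers in \eqref{eq:N} and in Theorem~\ref{thm:two}(i) cannot be lowered in cases (A) and (C), or in case (B) for $d=2$. For $\gamma\simeq1$, the geometric coarse space has a dimension of optimal order in the Lipschitz class. The case $j=1$, together with \eqref{eq:conv} for $m_0=0$, shows that the bound $\mu(\cK\hP^{-1})\gtrsim\nu(\nu+\gamma)$ of \cite{HO} is attained up to a constant by a fixed smooth wind. Theorem~\ref{thm:main} therefore could not have been obtained by sharpening that bound.

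\section{Conclusions}\label{sec:con}

For fixed $\gamma$ and $h\lesssim\nu^{1/2}$, the field-of-values estimate of \cite{HO} degenerates only in a number of directions that is bounded independently of the mesh. For smooth winds that vanish on the boundary, this number is $O(\nu^{-1/4})$ in two dimensions and $O(\nu^{-1/2})$ in three, up to logarithms. It bounds the initial delay of GMRES with the original preconditioner. It also bounds the dimension of a coarse pressure space that makes the convergence factor independent of $\nu$ and $h$.

Several questions remain open. Our lower bounds concern eigenvalue counts and coarse space dimensions, not iteration counts, and the winds used in them vary with the dimension. We do not know whether the logarithmic factors are needed. For winds that do not vanish on the boundary we obtain only the first row of Table~\ref{tab}, so in three dimensions the gain for such winds is limited to the dependence on the tolerance. Finally, as in \cite{HO}, the analysis assumes exact solves with the velocity block.

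\end{document}
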